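# Banach Spaces in Which Every Distance Function Is Locally Delta-Convex off Its Set

Claude

*Autonomous unpublished manuscript*

**Abstract:** We prove that the distance function of every non-empty closed subset of a real Banach space is locally a difference of continuous convex functions outside the set if and only if the norm is 2-uniformly smooth and the space is isomorphic to a Hilbert space. This is a converse to a theorem of Asplund, and it settles a question of Borwein and Giladi for reflexive spaces. In a separable, locally uniformly convex space that is not isomorphic to a Hilbert space, the distance function of a typical compact set is delta-convex on no ball. As an application, we determine the reflexive spaces in which negative distance functions become *V*-primal lower nice outside their sets after a smooth, locally uniformly convex renorming. For such norms, we also determine when the class of *V*-primal lower nice functions is translation invariant.

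**Keywords:** distance function; delta-convex function; *V*-primal lower nice function; type and cotype; characterisation of Hilbert spaces

---

## 1. Introduction and Preliminaries

Throughout, $X$ is a real Banach space, and $\mathbb B$ and $\mathbb B_*$ are the closed unit balls of $X$ and $X^*$. Smoothness and reflexivity are assumed only where stated. For a non-empty set $S$ and a function $f$, we write:

$$d_S(x):=\inf_{s\in S}\|x-s\|,\qquad \Delta_kf(x):=f(x+k)+f(x-k)-2f(x).$$

**Definition 1.** *A function is delta-convex (d.c.) on a convex set if it is a difference of two continuous convex functions there. It is d.c. near a point if it is d.c. on some ball centred at that point.*

Suppose for a moment that $X$ is reflexive and smooth, with normalised duality mapping $J$, and put:

$$V(Jx,y):=\|x\|^2-2\langle Jx;y\rangle+\|y\|^2.$$

Following [1], $x^*\in\partial_G^\pi f(x)$ means that, for some $\sigma>0$ and all $(y,s)\in \operatorname{epi}f$ near $(x,f(x))$:

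$$\langle x^*;y-x\rangle-(s-f(x))\le\sigma\left[V(Jx,y)+(s-f(x))^2\right].$$

Bounkhel and Bachar [2] used $V$ to extend the primal lower nice functions of [3,4]. Their definition is equivalent to the following one.

**Definition 2** ([2])**.** *A lower semi-continuous function $f$ is V-primal lower nice (V-p.l.n.) at $\bar x\in\operatorname{dom}f$ if there are $\lambda,c,T>0$ such that:*

$$f(y)\ge f(x)+\langle x^*;y-x\rangle-\frac t2V(Jx,y)\tag{1}$$

*for all $x,y\in\bar x+\lambda\mathbb B$, $t\ge T$, and $x^*\in\partial_G^\pi f(x)\cap ct\,\mathbb B_*$.*

In a Hilbert space, $V(Jx,y)=\|x-y\|^2$, so that metric estimates and convexification by the squared norm amount to the same thing. The basic instance is Asplund's theorem [5] that $\|\cdot\|^2-d_S^2$ is convex for every $S$. Likewise, $-d_S$ is primal lower nice outside $S$. In [2], the distance $d_S$ and the functional $V$ appear together in the characterisations of prox-regular sets. This leads us to ask whether $V$, formed with the given norm or with another one, can still control all distance functions.

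Behind this lies the question of when all distance functions are d.c. at all (see [6,7] for background). Borwein and Giladi ([7], Question 3) asked whether, in some classes of spaces such as the uniformly convex ones, a power $d_S^\alpha$ is locally d.c. outside $S$ for every d.c. representable set $S$. As they note, every closed subset of a reflexive space is d.c. representable.

Theorem 1 identifies the Banach spaces in which this holds for all closed sets: they are the spaces isomorphic to a Hilbert space whose given norm is 2-uniformly smooth. Theorem 2 shows that, in separable locally uniformly convex spaces not isomorphic to a Hilbert space, it fails at every point for a typical compact set. Section 5 treats the consequences for *V*-p.l.n. functions.

The sufficiency in Theorem 1 is the usual semiconcavity argument, and our contribution is the necessity. The closest earlier work known to us is that of Cepedello Boiso [8], who used distance functions built on dyadic trees to obstruct d.c. approximation in non-superreflexive spaces. Kalton, Konyagin, and Veselý [9] tested delta-convexity along dyadic martingales. We use both ideas. A different metric condition that forces an isomorphism with a Hilbert space was found by Ivanov [10]. The delta-convexity of Euclidean distance functions at points of the set itself is a separate problem, studied in [11].

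The main difficulty is that we work at a positive distance from the set. There, the curvature of $d_S$ in a given direction depends on the position of the nearest point, and nearest points chosen for different directions compete with each other. Lemma 3 removes this competition with the help of an almost Euclidean subspace. The cost is linear in a cotype constant, while the gain is quadratic.

We now collect the tools. The norm is *2-uniformly smooth* if, for some $C>0$:

$$\Delta_k\|\cdot\|(x)\le C\|k\|^2/\|x\|,\quad\forall x\ne0,\ \forall k.\tag{2}$$

The identity $a^2+b^2-2c^2=2c(a+b-2c)+(a-c)^2+(b-c)^2$ then gives:

$$\Delta_k\|\cdot\|^2(x)\le(2C+2)\|k\|^2,\quad\forall x,k.\tag{3}$$

Let $\omega_1,\omega_2,\dots$ be independent symmetric random signs. The type 2 and cotype 2 constants $T_2(X)$ and $C_2(X)$ are the least numbers such that, for all finite families in $X$:

$$\mathbb E\Big\|\sum\omega_ix_i\Big\|^2\le T_2(X)^2\sum\|x_i\|^2,\qquad \sum\|x_i\|^2\le C_2(X)^2\,\mathbb E\Big\|\sum\omega_ix_i\Big\|^2.$$

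The space has type 2 (cotype 2) if the corresponding constant is finite. By (3) and induction, a 2-uniformly smooth space has type 2. We use the following classical results.

- **Kwapień** [12,13]. A space of type 2 and cotype 2 is isomorphic to a Hilbert space, with Banach–Mazur distance at most $T_2C_2$.
- **Dvoretzky** [13]. For every $n$, every infinite dimensional Banach space has a subspace at Banach–Mazur distance less than 2 from $\ell_2^n$.
- **Kahane** [13]. The $L^1$ and $L^2$ norms of $\|\sum\omega_ix_i\|$ are equivalent, with universal constants.
- **Stegall** [14]. A lower semi-continuous, bounded below, real function on a closed ball of a reflexive space attains its minimum after suitable arbitrarily small linear perturbations.

Finally, if the norm is locally uniformly convex and $\|a_0\|=\|a_0^*\|=\langle a_0^*;a_0\rangle=1$, then:

$$\|x_n\|\to1\ \text{ and }\ \langle a_0^*;x_n\rangle\to1\quad\Longrightarrow\quad x_n\to a_0.\tag{4}$$

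## 2. A Variation Test for Delta-Convexity

We measure the failure of delta-convexity by a quantity that can be detected on finite sets.

**Definition 3.** *Let $U\subset X$ be convex. A test in $U$ is a finite family $(w_j,x_j,k_j)$, with $w_j\ge0$ and $x_j\pm k_j\in U$, such that:*

$$\sum_jw_j\Delta_{k_j}\varphi(x_j)\le\sup_U\varphi-\inf_U\varphi,\quad\text{for every convex }\varphi:U\to\mathbb R.$$

*We denote by $\operatorname{Var}(f;U)$ the supremum of $\sum_jw_j|\Delta_{k_j}f(x_j)|$ over all tests in $U$.*

**Lemma 1.** *The following assertions hold:*

1. *$\operatorname{Var}(f;U)$ increases with $U$, and $\operatorname{Var}(d_{p+rA};p+rU)=r\operatorname{Var}(d_A;U)$ for $p\in X$ and $r>0$.*
2. *If $\operatorname{Var}(f;U)>M$, there are a finite set $P\subset U$ and $\eta>0$ such that $\operatorname{Var}(g;U)>M$ whenever $|g-f|\le\eta$ on $P$.*
3. *If $f$ is d.c. near $p$, then $\operatorname{Var}(f;p+\rho\mathbb B)<\infty$ for some $\rho>0$.*
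4. *If $p\notin\overline S$, $\alpha>0$, and $d_S^\alpha$ is d.c. near $p$, then $d_S$ is d.c. near $p$.*

**Proof.** The first two assertions follow from the definition. If $f=g-h$ with $g,h$ convex and continuous, then $|\Delta_kf|\le\Delta_k(g+h)$, and $g+h$ is bounded near $p$. This proves the third.

For the fourth, we use Hartman's argument [15]. Write $d_S^\alpha=g-h$ and put $Q(s,t):=b(s^2+t^2)+b'(s+t)$. Choose $b$ and then $b'$ large. On a small square about $(g(p),h(p))$, both $Q$ and $Q+(s-t)^{1/\alpha}$ are convex and non-decreasing in each variable. Their compositions with $(g,h)$ are convex near $p$ and differ by $d_S$. □

Two identities produce all the tests that we need. The first is:

$$\Delta_k\varphi(x)=\sum_{|l|<m}(m-|l|)\,\Delta_{k/m}\varphi\Big(x+\frac lmk\Big).\tag{5}$$

It allows us to *subdivide* the members of a test by an integer $m$ and obtain another test.

For the second, fix $k_1,\dots,k_N\in X$ and $r>0$. A *node of level* $i\in\{1,\dots,N\}$ is a sequence $\nu\in\{-1,1\}^{i-1}$ for which all the partial sums of $y_\nu:=\sum_{j<i}\nu_jk_j$ lie in $r\mathbb B$. Put $k_\nu:=k_i$ and $w_\nu:=2^{-i}$. Let $\widehat Y$ be the random walk $\sum\omega_ik_i$, stopped at its first exit from $r\mathbb B$, or at time $N$ if there is no exit. Summing the expected increments gives:

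$$\sum_\nu w_\nu\Delta_{k_\nu}\varphi(y_\nu)=\mathbb E\varphi(\widehat Y)-\varphi(0).\tag{6}$$

In particular, $(w_\nu,y_\nu,k_\nu)$ is a test in $(r+\max_i\|k_i\|)\mathbb B$.

The next proposition assembles finite sets with large variation into one closed set.

**Proposition 1.** *Let $A_n\subset2\mathbb B$ be finite sets with $d_{A_n}(0)=1$ and $\operatorname{Var}(d_{A_n};\rho\mathbb B)\to\infty$ for every $\rho>0$. Assume that there are $x_n^*\in\mathbb B_*$ and $\epsilon_n\to0$ with $x_n^*\le-1+\epsilon_n$ on $A_n$. Then, there are a closed bounded set $S$ and a point $p\notin S$ such that $\operatorname{Var}(d_S;p+\rho\mathbb B)=\infty$ for every $\rho>0$.*

**Proof.** Let $x^*$ be a weak* cluster point of $(x_n^*)$. Set $\eta_0:=1/4$ and $p_1:=0$. We construct finite sets $S_m$ and $P_m$, numbers $\eta_m\in(0,\eta_{m-1}/2]$, and points $p_{m+1}$. With $F_m:=d_{S_m}$ and $U_m:=p_m+\frac14\eta_{m-1}\mathbb B$, they will satisfy:

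(a) $p_m\in P_m\subset U_m$, and $\operatorname{Var}(f;U_m)>m$ whenever $|f-F_m|\le4\eta_m$ on $P_m$;

(b) $p_{m+1}\in P_m$ maximises $F_m-x^*$ on $P_m$, with maximal value $c_m$;

(c) $F_{m+1}(p_{m+1})=F_m(p_{m+1})-\eta_m$;

(d) $F_{m+1}\ge x^*+c_m-2\eta_m$ on $P_1\cup\dots\cup P_m$.

Take $S_1:=A_n$ with $\operatorname{Var}(F_1;U_1)>1$. Suppose that $S_m$ has been chosen with $\operatorname{Var}(F_m;U_m)>m$. Lemma 1 gives $P_m$ and $\eta_m$ as in (a), and we choose $p_{m+1}$ by (b). Put $r:=F_m(p_{m+1})-\eta_m$. Since $F_1(p_1)=1$ and all the $F_j$ are 1-Lipschitz:

$$|r-1|\le\sum_{j\ge1}\Big(\frac{\eta_{j-1}}4+\eta_j\Big)\le\frac38.$$

For $S_{m+1}:=p_{m+1}+rA_n$, property (c) holds, and:

$$F_{m+1}(x)\ge r(1-\epsilon_n)+\langle x_n^*;x-p_{m+1}\rangle,\quad\forall x\in X.$$

Only finitely many points occur in (d), so (d) holds for infinitely many $n$. We choose such an $n$ for which also $\operatorname{Var}(F_{m+1};U_{m+1})>m+1$. This completes the construction.

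Let $S$ be the closure of $\bigcup_mS_m$, and let $p:=\lim p_m$. Then, $S$ is bounded and $d_S=\inf_mF_m$. Moreover, $F_m(p)\ge\frac58-\frac18$ for all $m$, so $p\notin S$.

Fix $l$. If $m<l$, then $P_l\subset p_{m+1}+\frac12\eta_m\mathbb B$, and (c) gives $F_{m+1}\le F_m$ on $P_l$. Thus, $F_1\ge\dots\ge F_l$ on $P_l$. Next, (b) and (c) give $c_{m+1}\ge c_m-\eta_m$. Hence, for $m\ge l$, we have on $P_l$:

$$F_{m+1}\ge x^*+c_m-2\eta_m\ge x^*+c_l-4\eta_l\ge F_l-4\eta_l.$$

Therefore, $|d_S-F_l|\le4\eta_l$ on $P_l$, and (a) yields $\operatorname{Var}(d_S;U_l)>l$. Every ball centred at $p$ contains $U_l$ for all large $l$, and the conclusion follows. □

## 3. On Finite Sets with Large Variation

We give two constructions. The first exploits a lack of smoothness. For distinct unit vectors $u$ and $v$, put:

$$\theta(u,v):=\frac{1-\|(u+v)/2\|}{\|u-v\|^2},$$

and set $\theta(u,u):=0$. The numerator is the quantity used in Banaś's modulus of smoothness [16]. Its comparison with second differences is known, and we include a proof of the form that we need.

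**Lemma 2.** *Let $\|k\|<\|x\|$, and let $u$ and $v$ be the normalisations of $x+k$ and $x-k$. Then:*

$$\Delta_k\|\cdot\|(x)\le128\,\theta(u,v)\,\|k\|^2/\|x\|.$$

*In particular, the norm is 2-uniformly smooth if $\theta$ is bounded.*

**Proof.** Put $b:=\|x+k\|+\|x-k\|\le4\|x\|$. The point $2x/b$ lies on $[u,v]$. On this segment, $1-\|\cdot\|$ is concave and non-negative, so it is at most twice its value at the midpoint. Thus:

$$\Delta_k\|\cdot\|(x)=b\,(1-\|2x/b\|)\le8\|x\|\,\theta(u,v)\|u-v\|^2.$$

Furthermore, $\|u-v\|\le4\|k\|/\max\|x\pm k\|\le4\|k\|/\|x\|$. For the last assertion, note that $\Delta_k\|\cdot\|(x)\le2\|k\|\le2\|k\|^2/\|x\|$ when $\|k\|\ge\|x\|>0$. □

**Proposition 2.** *Let $u$ and $v$ be distinct unit vectors, and let $\rho\ge\|u-v\|$. There is a finite set $A\subset-u+\rho\mathbb B$ with $d_A(0)=1$ and $\operatorname{Var}(d_A;\rho\mathbb B)\ge\rho^2\theta(u,v)$.*

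**Proof.** Put $k:=v-u$, $\delta:=1-\|(u+v)/2\|$, and $m:=\lfloor\rho/\|k\|\rfloor$. Take:

$$A:=\{jk-u:\ j\in\mathbb Z,\ |j|\le m\}.$$

The convex function $t\mapsto\|u+tk\|$ equals 1 at $0$ and at $1$, so it is at least 1 at every integer. Hence, for $|j|\le m$:

$$d_A(jk)=1,\qquad d_A\big((j+\tfrac12)k\big)\le1-\delta.$$

Subdivide the one-member test $(\frac12,0,mk)$ by $2m$. The resulting weights add up to $2m^2$, and each second difference of $d_A$ has absolute value at least $2\delta$. The variation is thus at least $4m^2\delta\ge\rho^2\theta(u,v)$. □

The second construction exploits a lack of cotype 2. It rests on the following lemma, in which many unit vectors are orthogonal, in the sense of Birkhoff, to a single subspace, while each of them has curvature in its own direction of that subspace.

**Lemma 3.** *Assume that $X$ has type 2 and is not isomorphic to a Hilbert space. Let $\|a_0\|=\|a_0^*\|=\langle a_0^*;a_0\rangle=1$, $\epsilon\in(0,1)$, and $M>0$. Then, there are a finite dimensional subspace $Y\subset\ker a_0^*$, non-zero vectors $k_1,\dots,k_N\in Y$, unit vectors $a_1,\dots,a_N$, and numbers $\kappa_i>0$ such that:*

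(i) *$\langle a_0^*;a_i\rangle\ge1-\epsilon$;*

(ii) *$\|a_i+y\|>1$ for all $y\in Y\setminus\{0\}$;*

(iii) *$\|a_i+sk_i\|\ge1+\kappa_is^2$ for all sufficiently small $|s|$;*

(iv) *$\mathbb E\|\sum\omega_ik_i\|^2\le4$ and $\sum\kappa_i\ge M$;*

(v) *each $k_i$ forms a linearly independent pair with every non-trivial $\{0,\pm1\}$-combination of the other $k_j$.*

**Proof.** *Step 1: An auxiliary subspace.* The hyperplane $X_0:=\ker a_0^*$ has type 2 and is not isomorphic to a Hilbert space. By Kwapień's theorem, it has finite dimensional subspaces $E$ with $K:=C_2(E)$ arbitrarily large. Fix one with $K>1$, so that $\dim E\ge2$. Choose non-zero $x_1,\dots,x_N\in E$ with:

$$\mathbb E\Big\|\sum\omega_ix_i\Big\|^2<1,\qquad\sum\|x_i\|^2>K^2/2.$$

After a small perturbation, the $x_i$ have the independence property in (v).

Intersecting $X_0$ with the kernels of finitely many functionals that almost norm $E$, we get a subspace $X_1$ of finite codimension with $\|e\|\le2\|e+z\|$ for $e\in E$ and $z\in X_1$. Put $D:=2T_2(X)K$. The theorems of Kwapień and Dvoretzky give a subspace $Z\subset X_1$ and an isomorphism $R:E\to Z$ with:

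$$\|R\|<1,\qquad\|R^{-1}\|<D.\tag{7}$$

Choose $z_i^*\in Z^*$ such that:

$$\|R^*z_i^*\|<1,\qquad\langle z_i^*;Rx_i\rangle>\|x_i\|/2.\tag{8}$$

In particular, $\|z_i^*\|<D$.

*Step 2: A family of functionals.* We work in $W:=\mathbb Ra_0\oplus E\oplus Z$. For $w=ta_0+e+z$, we have $|t|\le\|w\|$, $\|e\|\le4\|w\|$, and $\|z\|\le6\|w\|$. Define $\alpha_i,\beta_i\in W^*$ by:

$$\alpha_i(w):=\langle z_i^*;Re\rangle,\qquad\beta_i(w):=\langle z_i^*;z\rangle.$$

Then, $\|\alpha_i\|\le4$ and $\|\beta_i\|\le6D$. With $L:=20D/\epsilon$ and $\lambda\in[0,1]$, put:

$$\xi_i(\lambda):=La_0^*|_W+\beta_i-\lambda\alpha_i,\qquad n_i(\lambda):=\|\xi_i(\lambda)\|_{W^*}.$$

For a given $\lambda$, all the functionals $\xi_i(\lambda)$ vanish on the same subspace:

$$Y_\lambda:=\{e+\lambda Re:\ e\in E\}.$$

Since $\langle\xi_i(\lambda);a_0\rangle=L$, we also have:

$$\|\beta_i-\lambda\alpha_i\|\le\epsilon L/2,\qquad L\le n_i(\lambda)\le2L.\tag{9}$$

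We may assume that the norm of $W^*$ is differentiable at every $\xi_i(\lambda)$ for almost all $\lambda$. Indeed, its points of non-differentiability form a Lebesgue null cone. This cone meets the hyperplane $\{\xi:\langle\xi;a_0\rangle=L\}$, which we identify with $E^*\times Z^*$, in a null subset. In these coordinates, $\xi_i(\lambda)=(-\lambda R^*z_i^*,z_i^*)$. For $\lambda>0$ and $z_i^*\ne0$, the linear map $R\mapsto-\lambda R^*z_i^*$ is onto $E^*$. By Fubini's theorem, the required property holds for almost every $(R,z_1^*,\dots,z_N^*)$. As (7) and (8) are open conditions, we can make such a choice.

*Step 3: The choice of $\lambda$.* Each $n_i$ is convex and 4-Lipschitz. It therefore has a second-order Taylor expansion almost everywhere, and $\int_0^1n_i''\le8$. Let $G_i$ be the set of $\lambda\in(0,1)$ at which this expansion exists, $n_i''(\lambda)<20$, and the dual norm is differentiable at $\xi_i(\lambda)$. The measure of $G_i$ is at least $1/2$. By averaging, there is a $\lambda$ such that $I:=\{i:\lambda\in G_i\}$ satisfies:

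$$\sum_{i\in I}\|x_i\|^2\ge K^2/4.\tag{10}$$

We keep only the indices in $I$. Put $Y:=Y_\lambda$ and $k_i:=x_i+\lambda Rx_i$. The map $e\mapsto e+\lambda Re$ is injective and has norm at most 2. This gives (v) and the first part of (iv).

By differentiability, there is exactly one unit vector $a_i\in W$ with $\langle\xi_i(\lambda);a_i\rangle=n_i(\lambda)$. Property (i) follows from (9). For $y\in Y$, we have $\langle\xi_i(\lambda);a_i+y\rangle=n_i(\lambda)$, and so, the uniqueness of $a_i$ gives (ii).

*Step 4: The curvature estimate.* The affine function $\tau\mapsto n_i(\lambda)-\tau\alpha_i(a_i)$ supports $n_i(\lambda+\tau)$ at $\tau=0$. Hence, for small $|\tau|$:

$$n_i(\lambda+\tau)\le n_i(\lambda)-\tau\alpha_i(a_i)+10\tau^2.$$

Applying $\xi_i(\lambda+\tau)$ to $a_i+sk_i$, we obtain:

$$\begin{aligned}n_i(\lambda+\tau)\|a_i+sk_i\|&\ge n_i(\lambda)-\tau\alpha_i(a_i)-\tau s\,\alpha_i(k_i)\\&\ge n_i(\lambda+\tau)-10\tau^2-\tau s\,\alpha_i(k_i).\end{aligned}$$

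Take $\tau:=-s\alpha_i(k_i)/20$. By (8) and (9), for small $|s|$:

$$\|a_i+sk_i\|\ge1+\frac{\alpha_i(k_i)^2}{80L}s^2\ge1+\frac{\|x_i\|^2}{320L}s^2.$$

This is (iii), with $\kappa_i:=\|x_i\|^2/(320L)$. Finally, (10) gives:

$$\sum_{i\in I}\kappa_i\ge\frac{K^2}{1280L}=\frac{\epsilon K}{51200\,T_2(X)},$$

which exceeds $M$ when $K$ is chosen large enough. □

We now turn these vectors into a finite set.

**Proposition 3.** *Let $X$, $a_0$, and $a_0^*$ be as in Lemma 3, and let $\epsilon\in(0,1)$ and $\rho,M>0$. There is a finite set $A$ with $d_A(0)=1$ and $\operatorname{Var}(d_A;\rho\mathbb B)>M$, all of whose points have the form $y-a$, where:*

$$y\in\rho\mathbb B\cap\ker a_0^*,\qquad\|a\|=1,\qquad\langle a_0^*;a\rangle\ge1-\epsilon.$$

**Proof.** Put $c:=\rho/6$. Apply Lemma 3 with $3M/c^2$ in place of $M$, and then, multiply each $k_i$ by $c$ and each $\kappa_i$ by $c^2$. We obtain:

$$\mathbb E\Big\|\sum\omega_ik_i\Big\|^2\le4c^2,\qquad\|k_i\|\le2c,\qquad\sum\kappa_i\ge3M.$$

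The nodes of the walk stopped on leaving $4c\mathbb B$ form a test in $\rho\mathbb B$, by (6). By Doob's maximal inequality, the probability of leaving is at most $1/4$. Thus, the weights of each level add up to at least $3/8$. Writing $a_\nu:=a_i$ and $\kappa_\nu:=\kappa_i$ for a node of level $i$, we get:

$$\sum_\nu w_\nu\kappa_\nu>M.\tag{11}$$

By (v), any two of the segments $I_\nu:=[y_\nu-k_\nu,y_\nu+k_\nu]$ have at most one common point. For $m\ge1$, define:

$$A_m:=\Big\{y_\nu+\frac jmk_\nu-a_\nu:\ \nu\text{ a node},\ j\in\mathbb Z,\ |j|\le m\Big\}.$$

Its points have the required form. By (ii), $d_{A_m}\ge1$ on $Y$, with equality at all the points $y_\nu+\frac jmk_\nu$. In particular, $d_{A_m}(0)=1$.

Fix $\nu$, and consider $y=y_\nu+sk_\nu$, where $s=l/(2m)$, $l$ is odd, and $|l|<2m$. The points of $A_m$ attached to $\nu$ are at distances $\|a_\nu+tk_\nu\|$ from $y$, with $|t|\ge1/(2m)$. By (iii) and convexity, these distances are at least $1+\kappa_\nu/(4m^2)$ for large $m$. The points attached to the other nodes are at distance at least:

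$$\gamma_\nu(s):=\min_{\nu'\ne\nu}\ \min_{y'\in I_{\nu'}}\|a_{\nu'}+y_\nu+sk_\nu-y'\|.$$

The function $\gamma_\nu$ is continuous and does not depend on $m$. By (ii), it exceeds 1 except at finitely many $s\in[-1,1]$.

Cover these exceptional values by finitely many open intervals of total length at most $\eta$. Outside them, $\gamma_\nu-1$ has a positive lower bound. Hence, for all large $m$ and all the values $s=l/(2m)$ as above that lie outside these intervals:

$$\big|\Delta_{k_\nu/(2m)}d_{A_m}(y)\big|=2\big(d_{A_m}(y)-1\big)\ge\frac{\kappa_\nu}{2m^2}.$$

Subdivide the test by $2m$. The factors $2m-|l|$ with $l$ odd add up to $2m^2$, and those of the excluded values add up to at most $2\eta m^2+O(m)$. Letting $m\to\infty$ and then $\eta\to0$ gives:

$$\liminf_m\operatorname{Var}(d_{A_m};\rho\mathbb B)\ge\sum_\nu w_\nu\kappa_\nu.$$

By (11), we can take $A:=A_m$ with $m$ large. □

## 4. Delta-Convex Distance Functions

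We can now prove the main result. It has no assumption on the Banach space $X$.

**Theorem 1.** *The following assertions are equivalent:*

1. *For every non-empty closed set $S$, the function $d_S^2$ is d.c. on $X$;*
2. *For every non-empty closed set $S$, the function $d_S$ is d.c. near every point outside $S$;*
3. *For every non-empty closed bounded set $S$ and every $p\notin S$, there is $\alpha>0$ such that $d_S^\alpha$ is d.c. near $p$;*
4. *The norm of $X$ is 2-uniformly smooth, and $X$ is isomorphic to a Hilbert space.*

**Proof.** Assume Assertion 4, and let $|\cdot|\ge\|\cdot\|$ be an equivalent Hilbert norm. Since $\Delta_k|\cdot|^2=2|k|^2$, inequality (3) shows that $(C+1)|\cdot|^2-\|\cdot-s\|^2$ is convex for every $s$. Its supremum over $s\in S$ is $(C+1)|\cdot|^2-d_S^2$, which proves Assertion 1. If $p\notin S$ and $r:=d_S(p)/2$, the same argument with (2) shows that:

$$\frac C{2r}|\cdot|^2-d_S\ \text{ is convex on }p+r\mathbb B.\tag{12}$$

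This proves Assertion 2. Each of Assertions 1 and 2 implies Assertion 3.

Assume now Assertion 3. By Lemma 1, no sequence of sets can satisfy the assumptions of Proposition 1.

Suppose first that the norm is not 2-uniformly smooth. Lemma 2 gives unit vectors $u_n,v_n$ with $1\le\theta_n:=\theta(u_n,v_n)\to\infty$. The triangle inequality gives $\|u_n-v_n\|\le1/(2\theta_n)$, so Proposition 2 applies with $\rho_n:=\theta_n^{-1/3}$. We obtain finite sets $A_n\subset-u_n+\rho_n\mathbb B$ with:

$$d_{A_n}(0)=1,\qquad\operatorname{Var}(d_{A_n};\rho_n\mathbb B)\ge\theta_n^{1/3}.$$

A norming functional of $u_n$ is at most $-1+\rho_n$ on $A_n$. These sets satisfy the assumptions of Proposition 1, which is a contradiction.

The norm is therefore 2-uniformly smooth, and $X$ has type 2. Suppose that $X$ is not isomorphic to a Hilbert space. Fix a unit vector $a_0$ with a norming functional $a_0^*$, and apply Proposition 3 with $\epsilon=\rho=1/(n+1)$ and $M=n$. The resulting sets satisfy the assumptions of Proposition 1 with $x_n^*:=a_0^*$. This contradiction proves Assertion 4. □

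Neither condition in Assertion 4 implies the other. The space $\ell^p$ with $2<p<\infty$ satisfies only the first, and the plane with the $\ell^p$ norm, $1\le p<2$, satisfies only the second.

When Assertion 4 fails, Theorem 1 provides one bad set and one bad point. Under the following assumptions, much more is true.

**Theorem 2.** *Let $X$ be separable, locally uniformly convex, and not isomorphic to a Hilbert space. In the complete space of non-empty compact subsets of $X$ with the Hausdorff metric, there is a dense $G_\delta$ family of sets $S$ for which no power $d_S^\alpha$, $\alpha>0$, is d.c. near any point of $X$.*

**Proof.** We first localise the two constructions of Section 3.

**Claim 1.** For every unit vector $a_0$ and all $\rho,M>0$, there is a non-empty finite set $A\subset-a_0+\rho\mathbb B$ with $\operatorname{Var}(d_A;\rho\mathbb B)>M$.

**Proof of Claim 1.** Let $a_0^*$ be a norming functional of $a_0$. If $X$ has type 2, apply Proposition 3 with $\rho/2$ and a small $\epsilon$, and use (4). If $\theta(u_n,v_n)\to\infty$ for some unit vectors $u_n,v_n\to a_0$, apply Proposition 2 with $\rho/2$. It remains to show that $X$ has type 2 whenever $\theta$ is bounded near $(a_0,a_0)$.

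In that case, Lemma 2 gives $r,C>0$ such that $\Delta_k\|\cdot\|(a_0+y)\le C\|k\|^2$ for $\|y\|,\|k\|\le r$. On $\ker a_0^*$, we have $\|a_0+y\|\ge1$. By (4), there is $\gamma>0$ such that $\|a_0+y\|\ge1+\gamma$ for $y\in\ker a_0^*$ with $\|y\|\ge r$. For $k_1,\dots,k_N\in r\mathbb B\cap\ker a_0^*$, identity (6) yields:

$$\gamma\,\mathbb P\Big(\Big\|\sum\omega_ik_i\Big\|>r\Big)\le\mathbb E\|a_0+\widehat Y\|-1\le\frac C2\sum\|k_i\|^2.$$

If some $\|k_i\|>r$, the probability is at most $r^{-2}\sum\|k_i\|^2$ anyway. By homogeneity, there is $C'$ such that, for all finite families in $\ker a_0^*$ and all $t>0$:

$$\mathbb P\Big(\Big\|\sum\omega_ik_i\Big\|>t\Big)\le C't^{-2}\sum\|k_i\|^2.$$

Integration gives $\mathbb E\|\sum\omega_ik_i\|\le2(C'\sum\|k_i\|^2)^{1/2}$. By Kahane's inequality, $\ker a_0^*$ has type 2, and hence, so does $X$. This proves the claim.

Let $U$ range over a countable base of open balls and $M$ over the positive integers. By Lemma 1, each family:

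$$\mathcal G_{U,M}:=\{S:\ \operatorname{Var}(d_S;U)>M\}$$

is open. To prove that it is dense, it suffices to approximate a finite set $S$. Choose $p\in U\setminus S$ and a nearest point $s\in S$ to $p$. For a small $\eta>0$, put $a_0:=(p-s)/\|p-s\|$ and $r:=d_S(p)-\eta>0$. Choose $\rho>0$ with $r\rho\le\eta/3$ and $p+r\rho\mathbb B\subset U$. Let $A$ be given by Claim 1 with $M/r$ in place of $M$.

The set $S':=S\cup(p+rA)$ is within Hausdorff distance $4\eta/3$ of $S$. On $p+r\rho\mathbb B$, we have:

$$d_{p+rA}\le r+2r\rho\le d_S(p)-\eta/3\le d_S.$$

Thus, $d_{S'}=d_{p+rA}$ on this ball, and $S'\in\mathcal G_{U,M}$.

By Baire's theorem, the intersection of the families $\mathcal G_{U,M}$ is a dense $G_\delta$. For $S$ in this intersection, $d_S$ has infinite variation on every ball. Since $X$ is infinite dimensional, every ball has interior points outside the compact set $S$. Lemma 1 now gives the conclusion for every $\alpha>0$. □

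In particular, the question of [7] has a negative answer, even for compact sets, in each of the spaces $\ell^p$, $L^p(0,1)$, $W^{1,p}(0,1)$, and the Schatten classes $\mathbf C^p$ on $\ell^2$, for $1<p<\infty$ and $p\ne2$.

## 5. *V*-Primal Lower Nice Functions

In this section, $X$ is reflexive. We call an equivalent norm *admissible* if it is smooth and locally uniformly convex. The following lemma links Definition 2 with delta-convexity. Its Hilbert space version is well known.

**Lemma 4.** *Assume that the norm is admissible and that $f:X\to\mathbb R$ is locally Lipschitz. Then, $f$ is V-p.l.n. at $\bar x$ if and only if $f+\frac t2\|\cdot\|^2$ is convex near $\bar x$ for some $t>0$.*

**Proof.** Smoothness gives $V(Jx,x+sk)=o(s)$ as $s\to0$. Hence, every $x^*\in\partial_G^\pi f(x)$ satisfies:

$$\langle x^*;k\rangle\le\liminf_{s\downarrow0}\frac{f(x+sk)-f(x)}s,\quad\forall k\in X.\tag{13}$$

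Put $g:=f+\frac t2\|\cdot\|^2$. Inequality (1) can be written as:

$$g(y)\ge g(x)+\langle x^*+tJx;y-x\rangle.\tag{14}$$

If $g$ is convex near $\bar x$, then (13) implies (14). Since $V\ge0$, inequality (1) also holds for all larger $t$.

Conversely, let $f$ be *V*-p.l.n. at $\bar x$. By (13), its subgradients near $\bar x$ are bounded, so one value of $t$ serves for all of them in (14). We check that the points carrying a subgradient are dense.

Fix $x$ and a small $r>0$. If $V(Jx,y_n)\to0$, then $\|y_n\|\to\|x\|$ and $\langle Jx;y_n\rangle\to\|x\|^2$, so $y_n\to x$ by (4). Thus, for a large $\sigma$, the function $f+\sigma V(Jx,\cdot)$ exceeds $f(x)+1$ on the boundary of $x+r\mathbb B$. By Stegall's theorem, there is $y^*$ with $r\|y^*\|<1$ such that $f+\sigma V(Jx,\cdot)-y^*$ attains its minimum over this ball at some $z$. The point $z$ must be interior, and:

$$y^*+2\sigma(Jx-Jz)\in\partial_G^\pi f(z).$$

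On a ball about $\bar x$, the supremum of the affine minorants in (14) is therefore convex, Lipschitz, and equal to $g$ on a dense set. It coincides with $g$ on that ball. □

In the next theorem, $d_S$ is always computed in the original norm, while $V$ may be formed with any admissible norm.

**Theorem 3.** *Let $X$ be reflexive. The following assertions are equivalent:*

1. *For every non-empty closed set $S$ and every $\bar x\notin S$, the function $-d_S$ is V-p.l.n. at $\bar x$ for some admissible norm;*
2. *One admissible norm has this property for all $S$ and all $\bar x\notin S$;*
3. *The original norm is 2-uniformly smooth, and $X$ is isomorphic to a Hilbert space.*

*If $X$ satisfies the assumptions of Theorem 2, then for a dense $G_\delta$ family of compact sets $S$, neither $d_S$ nor $-d_S$ is V-p.l.n. at any point for any admissible norm.*

**Proof.** By Lemma 4, a locally Lipschitz function that is *V*-p.l.n. at a point for some admissible norm is d.c. near that point. Hence, Assertion 1 implies Assertion 3 by Theorem 1, and the last statement follows from Theorem 2. Under Assertion 3, an equivalent Hilbert norm satisfies Assertion 2, by (12) and Lemma 4. Finally, Assertion 2 implies Assertion 1. □

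The functional $V$ singles out the origin. Our last result determines when the class of Definition 2 does not depend on this choice.

**Theorem 4.** *Let $X$ be reflexive, smooth, and locally uniformly convex. The following assertions are equivalent:*

1. *Whenever $f$ is V-p.l.n. at $\bar x$ and $b\in X$, the function $f(\cdot-b)$ is V-p.l.n. at $\bar x+b$;*
2. *There is $C\ge1$ such that $C^{-1}\|x-y\|^2\le V(Jx,y)\le C\|x-y\|^2$ for all $x,y\in X$.*

*In that case, $X$ is isomorphic to a Hilbert space.*

**Proof.** Under Assertion 2, we may replace $V(Jx,y)$ by $\|x-y\|^2$ in the definition of $\partial_G^\pi$ and in Definition 2, changing only the constants. This gives Assertion 1.

Assume Assertion 1, and put $h:=\|\cdot\|^2$. By Lemma 4, $-h$ is *V*-p.l.n. everywhere, and hence, so are its translates. Using Lemma 4 again, for all $a,b\in X$, there is $t>0$ such that:

$$\Delta_kh(b+x)\le t\,\Delta_kh(a+x),\quad\text{for all small }x\text{ and }k.\tag{15}$$

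Take $x=0$, with one of $a,b$ equal to $0$. Since $\Delta_kh(0)=2\|k\|^2$, the closed sets:

$$\big\{a:\ n^{-1}\|k\|^2\le\Delta_kh(a)\le n\|k\|^2\ \text{ whenever }\|k\|\le1/n\big\},\quad n\ge1,$$

cover $X$. By Baire's theorem, one of them has an interior point $a$. Applying (15) to the pairs $(a,0)$ and $(0,a)$, we find $C\ge1$ such that:

$$C^{-1}\|k\|^2\le\tfrac12\Delta_kh(x)\le C\|k\|^2\tag{16}$$

for all small $x$ and $k$. By homogeneity, (16) holds for all $x$ and $k$.

Put $\psi(s):=h(x+sk)$. By (16), $\psi(s)-C^{-1}\|k\|^2s^2$ is convex and $\psi(s)-C\|k\|^2s^2$ is concave. As $V(Jx,x+k)=\psi(1)-\psi(0)-\psi'(0)$, Assertion 2 follows. Finally, (16) and induction show that $X$ has type 2 and cotype 2, so Kwapień's theorem applies. □
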